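# The Price of Blindness in Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In group testing, $d$ defective items are to be found among $p$ by testing pools. Existing work on blind group testing removes knowledge of the channel from the decoder, but the pools are still sized for the channel. We determine how many more non-adaptive tests are needed when neither the design nor the decoder knows it. If the outcome depends in an arbitrary way on the number of defectives in the pool, the price is a factor $\Theta(\sqrt d)$: one design is within $O(\sqrt d)$ of the known-channel optimum for all such channels at once, and no design does better. The whole loss is due to the design. For any distribution of pool sizes, a blind scheme attains the known-channel limit, including its leading constant, with decoding time $p^{o(1)}$. This gives the exact threshold of every class of such channels. These statements hold for exact recovery when $d$ and the inverse capacity are $\exp(o(\log^{1/4}p))$. For $d=\Theta(p^\theta)$, the test counts hold up to constants for approximate recovery, and up to $O(\log^3p)$ for exact recovery in polynomial time. If the outcome may depend on which defectives are in the pool, the price is $d^{3/2}$, up to logarithmic factors. Finally, a second stage of testing reduces the factor $\sqrt d$ to a polylogarithmic one.

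## I. INTRODUCTION

In many sparse estimation problems the measurements can be chosen. The model is then used twice: to decide what to measure, and to interpret the results. Group testing [1], [2] is a basic example. A population of $p$ items contains $d$ defectives, and $n$ pools are tested. Each test returns a bit whose law, called the channel, depends on the defectives in the pool.

When the channel is known, the non-adaptive problem is well understood for several models. Sharp thresholds, over all designs or over standard ensembles, are available for noiseless tests [5], [6], binary noise [7], [8], and tests with a constant threshold [9]. Spatial coupling gives efficient algorithms for these models [6], [8], [9]. For a general monotone channel, Cheng, Jaggi and Zhou [10] gave bounds that match up to a constant in many cases, and up to $d^{1+o(1)}$ in general.

Much less is known when the channel is unknown. For fixed $d$, decoding by empirical mutual information loses nothing [4]. Huleihel, Elishco and Médard [3] initiated the study of growing $d$. For noiseless tests and symmetric noise, their blind separate decoder matches its known-channel counterpart when $d=\Theta(p^\theta)$ and $\theta\to0$. They asked whether blindness causes any loss, and whether there are blind sublinear-time and adaptive schemes.

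The pools in [3] have density $\Theta(1/d)$, and this choice already uses knowledge of the channel. It is nearly useless if, say, a test responds only to $d/3$ or more defectives. We ask for the *price of blindness*: the factor by which the number of tests must grow when one scheme has to serve every channel. The answer depends on two features of the model.

- **Symmetry:** a *count channel* depends only on the number of defectives in the pool. An *arbitrary channel* may depend on which defectives are present.
- **Side information:** the scheme may be told the distribution of pool sizes in the known-channel design it competes with, or it may be told nothing.

We determine the price in all four cases. The right column holds up to logarithmic factors, and the scaling regimes are specified in Section IV.

| | Count channels | Arbitrary channels |
|---|---|---|
| Pool sizes given | $1+o(1)$ | $d$ |
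| Nothing given | $\Theta(\sqrt d)$ | $d^{3/2}$ |

The left column is attained with sublinear decoding time. To our knowledge, no efficient capacity-achieving scheme was available for general count channels and growing $d$, even with the channel known.

The closest related work is in fingerprinting. For fixed $d$, the max-min formula below is a form of Moulin's fingerprinting capacity [11]. Our universal design uses the arcsine law of Tardos [12]. Laarhoven [13] reported numerical evidence that this law loses a factor of order $\sqrt d$ on several specific channels. We prove that it loses no more on any count channel, and that no design avoids the loss. The analogous competitive question for point-to-point channels was studied by Shulman and Feder [14].

The main technical difficulty is the variety of count channels. For a parity test, a single item can be independent of the outcome, and all the information appears only after the other defectives are cancelled. For a smooth channel, each item receives a $1/d$ share of the information, and estimating the channel to that accuracy is too expensive. We handle both with a staggered design in which the information and the estimation error telescope together.

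Several devices are borrowed. Freezing part of a pool resembles the reference groups of [15] and the random restrictions of [16]. Staggered successive cancellation comes from multiple-access coding [17]. Hashing items before spelling out their indices is used in [18]. The counting step in our lower bound for arbitrary channels is an entropy form of the edge-isoperimetric argument in [19].

Section II fixes notation, and Section III defines the model and the schemes. Section IV states the results, Section V proves them, and Section VI concludes.

## II. NOTATION

Logarithms are natural unless indicated. We write $[d]=\{1,\dots,d\}$. For $x\in\{0,1\}^d$, $|x|$ is its weight, $x_B$ is its restriction to $B$, and $x_{-i}$ omits coordinate $i$. The product Bernoulli($q$) law is $P_q$, the binary entropy is $H_2$, and relative entropy is $D_{\rm KL}$.

The letter $K$ denotes a sufficiently large constant, which may change between statements and depends only on its subscripts. We assume $n\ge6$ and put $\tau=\log(n+2)$. For a binary-output channel $V$, let
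$$V^+=\frac{nV+1}{n+2},\qquad\text{so that}\qquad V^+\ge e^{-\tau},\quad \log(V/V^+)\le 2/n. \tag{1}$$
The function $\varphi(u,c)=u\log(u/c)-u+c$ satisfies
$$(\sqrt u-\sqrt c)^2\le\varphi(u,c)\le (u-c)^2/c, \tag{2}$$
by two applications of $\log x\le x-1$. Running times count arithmetic operations, with random access to the tables that define the design.

## III. PROBLEM FORMULATION

The defectives form a uniformly random tuple $D=(D_1,\dots,D_d)$ of distinct items, with underlying set $\mathcal D$. A pool $x\in\{0,1\}^p$ returns $Y\in\{0,1\}$ with law $W(\cdot|x_D)$. Outcomes are independent given the pools and $D$. We call $W$ a *count channel* if it depends only on $N=|x_D|$. No monotonicity or smoothness is assumed.

A *scheme* consists of $n$ pools, chosen in advance and possibly at random, and a decoder that outputs a set $\hat{\mathcal D}$. It knows $p$ and $d$. Under *$\alpha$-approximate recovery*, an error occurs if $|\hat{\mathcal D}\setminus\mathcal D|$ or $|\mathcal D\setminus\hat{\mathcal D}|$ exceeds $\alpha d$. The default is exact recovery, $\alpha=0$. The error probability is denoted by $P_e$.

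We let $p\to\infty$ with $d=o(p)$, and all channels may depend on $p$. A sequence $n$ is *achievable* for a class $\mathcal W$ if some schemes with $n$ tests have $P_e\to0$ uniformly over $\mathcal W$. A known channel is a class with one member. We call $n^*$ the *threshold* if $(1+\varepsilon)n^*$ is achievable and $(1-\varepsilon)n^*$ is not, for every $\varepsilon\in(0,1)$.

The *profile* of a scheme is the law of $|x|/p$ for a uniformly chosen pool $x$ of the scheme. Given any law $\nu$ on $[0,1]$, draw $Q\sim\nu$, $X\sim P_Q$ and $Y\sim W(\cdot|X)$. Define
$$I_\nu(W)=I(X;Y|Q),\qquad J_{\nu,i}(W)=I(X_i;Y|X_{-i},Q).$$
We write $I_q$ and $J_{q,i}$ when $\nu$ is the point mass at $q$. The capacities of a channel and of a class are
$$C(W)=\max_q I_q(W),\qquad C(\mathcal W)=\sup_\nu\inf_{W\in\mathcal W}I_\nu(W).$$
The *share* of the $i$th defective is the Shapley value
$$\sigma_{\nu,i}(W)=\sum_{B\subseteq[d]\setminus\{i\}}\frac{|B|!\,(d-1-|B|)!}{d!}\,I(X_i;Y|X_B,Q). \tag{3}$$
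The weights give the law of the set of predecessors of $i$ in a random order. Hence $\sigma_{\nu,i}\ge J_{\nu,i}/d$, and the chain rule gives $\sum_i\sigma_{\nu,i}=I_\nu$. For a count channel, $\sigma_{\nu,i}=I_\nu/d$.

We next describe three schemes. Each takes $\nu$ as a parameter, and none uses $W$.

**Separate decoding.** Let $h=\lfloor\log_2n\rfloor+1$. For each $k\ge0$ with $2^k\le n/h$, form $\lfloor n/(h2^k)\rfloor$ batches of $2^k$ tests. We call this the *dyadic schedule*. It uses at most $n$ tests.

Independently for each batch, draw $Q\sim\nu$, and draw $\rho$ with density $1/(\rho\log 2d)$ on $[1/(2d),1]$. Each item is independently *live* with probability $\rho$, and otherwise *frozen*. A frozen item draws one Bernoulli($Q$) inclusion bit for the whole batch. A live item draws a new one for each test.

For the inclusion bits $x$ of a live item and the outcomes $y$ of the batch, put
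$$T_Q(x,y)=\sum_t\log\frac{\hat P(x_t|y_t)}{Q^{x_t}(1-Q)^{1-x_t}}, \tag{4}$$
where $\hat P$ is the empirical conditional law. This is a variant of the statistic in [3]. An item is declared defective if (4) exceeds $\log p+4\log(n+1)$ in some batch where it is live.

**Successive decoding.** Fix $\varepsilon\in(0,1]$ and put
$$\eta=\varepsilon/20,\quad n_1=\lfloor\eta n\rfloor,\quad \kappa=\lceil6\eta^{-2}\log n\rceil,\quad G=\max\{1,\lfloor d/\kappa\rfloor\},$$
$$b=\lceil300\eta^{-2}\log^2n\rceil,\quad L=\lceil(\log_2p)/b\rceil,\quad m=\Big\lfloor\frac{(1-2\eta)n}{(L+1)G}\Big\rfloor.$$
Assign each item to one of $n^3$ *buckets*, and each bucket to one of $G$ *teams*, independently and uniformly. A bucket is *occupied* if it contains a defective. Write the index of each item as $L$ *pieces* of $b$ bits. The design has three independent parts, all fixed in advance.

1. *Finding the occupied buckets.* Run separate decoding with $n_1$ tests, treating buckets as items.

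2. *Estimating the channel.* Each of $n_1$ tests draws $Q\sim\nu$ and includes each bucket with probability $Q$. After Part 1, the decoder knows $N$ for these tests. If $a_k$ of them have $N=k$, and $a_{k,y}$ of those return $y$, it sets $\hat W(y|k)=(a_{k,y}+1)/(a_k+2)$. Define
$$\hat W_r(y|z,q)=\mathbb E\,\hat W\big(y\,\big|\,z+{\rm Bin}(r,q)\big).$$

3. *Reading the indices.* Use $(L+1)G$ slots of $m$ tests. For $0\le\ell<L$ and $1\le g\le G$, *block* $j=\ell G+g$ consists of piece $\ell$ of the items in team $g$. It is active in slots $j,\dots,j+G-1$. Blocks with $j\le0$ or $j>LG$ are defined likewise, with all-zero pieces. Thus each team has exactly one active block in each slot. Test $t$ draws $Q_t\sim\nu$, and independent Bernoulli($Q_t$) bits $c_t(a,v)$ for all buckets $a$ and words $v\in\{0,1\}^b$. It includes an item with bucket $a$ and active piece $v$ if $c_t(a,v)=1$.

The decoder processes blocks $j=1,\dots,LG$ in order. A candidate for block $j$ assigns a word to each occupied bucket of its team. Let $r_g$ be the number of occupied buckets in the teams of blocks $j+1,\dots,j+g$. The decoder maximizes
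$$\sum_{g=0}^{G-1}\ \sum_{t\in\text{slot }j+g}\log\hat W_{r_g}(y_t|z_t,Q_t), \tag{5}$$
where $z_t$ is the number of defectives placed in test $t$ by the candidate and the previously decoded blocks. The decoded pieces spell out the $d$ indices.

**Joint decoding.** Test $t$ draws $Q_t\sim\nu$ and includes each item independently with probability $Q_t$. Let $N_t(S)$ count the members of $S$ in test $t$. The decoder outputs a $d$-set maximizing
$$\Lambda(S)=\max_V\sum_t\log V(y_t|N_t(S)),$$
where $V$ ranges over count channels.

## IV. MAIN RESULTS

### A. Count Channels

We begin with a converse for all designs. It applies even if the scheme knows the channel.

**Theorem 1.** *Fix $\alpha\in[0,1)$. Suppose schemes with $n$ tests and profile $\nu$ achieve $\alpha$-approximate recovery with $P_e\to0$ on an arbitrary channel $W$. Then*
$$nI_\nu(W)\ge(1-\alpha-o(1))\,d\log(p/d).$$
*If $\alpha=0$, then also $n\min_iJ_{\nu,i}(W)\ge(1-o(1))\log p$.*

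Successive decoding meets this bound for all count channels simultaneously.

**Theorem 2.** *Fix $\varepsilon\in(0,1]$ and any $\nu$. Successive decoding achieves exact recovery with $P_e\le2/\log n$ on every count channel $W$ satisfying*
$$nI_\nu(W)\ge(1+\varepsilon)\,d\log p+K_\varepsilon\,d\log^4n. \tag{6}$$
*Its decoding time is at most $\exp(K_\varepsilon\log^3n)$.*

It remains to choose $\nu$ without knowing $W$. Let $M=\lceil\pi\sqrt d\rceil$, and let $\nu_*$ be uniform on the points
$$q_k=\sin^2\frac{k\pi}{2M},\qquad 1\le k\le M-1.$$
For $c\in(0,\log2]$, let $\mathcal W_c$ be the class of all count channels with $C(W)\ge c$.

**Theorem 3.** *For every channel $W$, every $q\in[0,1]$ and every $i\in[d]$,*
$$I_q(W)\le107\sqrt d\,I_{\nu_*}(W),\qquad J_{q,i}(W)\le107\sqrt d\,J_{\nu_*,i}(W). \tag{7}$$
*Moreover, for every $c\in(0,\log 2]$,*
$$\frac{c}{107\sqrt d}\le C(\mathcal W_c)\le\frac{6c}{\sqrt d}. \tag{8}$$

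Together these give our main conclusion.

**Corollary 1.** *Let $\mathcal W$ be any class of count channels with $\log(d/C(\mathcal W))=o(\log^{1/4}p)$. Its threshold for exact recovery is*
$$n^*=\frac{d\log p}{C(\mathcal W)},$$
*and it is attained with decoding time $p^{o(1)}$. In particular, if $\log(d/c)=o(\log^{1/4}p)$, then each known member of $\mathcal W_c$ has threshold at most $d\log p/c$, whereas $\mathcal W_c$ has threshold $\Theta(d^{3/2}\log p/c)$.*

*Proof of Corollary 1:* For $n=\Theta(n^*)$ we have $\log^4n=o(\log p)$ and $\log d=o(\log p)$. Apply Theorem 2 with a nearly optimal $\nu$. For the converse, apply Theorem 1 with a nearly worst channel for the profile of the scheme. The last claim follows from (8). ∎

### B. General Scaling

The next two results cover polynomially many defectives. The first applies to arbitrary channels.

**Theorem 4.** *Separate decoding runs in time $O(np)$. It achieves exact recovery with $P_e\le2/n$ on every channel satisfying*
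$$n\min_i\sigma_{\nu,i}(W)\ge K\log(pn)\log^3n.$$

**Theorem 5.** *Fix $\varepsilon,\alpha\in(0,1)$. Joint decoding achieves $\alpha$-approximate recovery with $P_e\le2/n$ on every count channel satisfying*
$$nI_\nu(W)\ge(1+\varepsilon)\,d\log p+K_{\varepsilon,\alpha}(d+\log n)\log n.$$

Combining them with Theorems 1 and 3 gives the following.

**Corollary 2.** *Fix $\theta,\alpha\in(0,1)$, and let $d=\Theta(p^\theta)$ and $c\ge p^{-O(1)}$. The number of tests needed for $\alpha$-approximate recovery is $\Theta(d\log p/c)$ for a known count channel of capacity $c$, and $\Theta(d^{3/2}\log p/c)$ for $\mathcal W_c$. In both cases, $O(\log^3p)$ times as many tests give exact recovery in polynomial time.*

### C. Comparison and Examples

We work in the regime of Corollary 1.

*1) Unknown threshold:* Let $Y=\mathbb 1\{N\ge s\}$. For each known $s\in[d]$, the threshold is $d\log_2p$ tests. If $s$ is unknown, it is $\Theta(d^{3/2}\log p)$, because the proof of the upper bound in (8) uses only these channels when $c=\log 2$. So the full price is paid even for noiseless monotone tests.

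*2) Symmetric noise:* Let $Y$ be $\mathbb 1\{N\ge1\}$, flipped with a fixed unknown probability $\mu<1/2$. With $(1-q)^d=1/2$, Theorem 2 attains the optimum $d\log p/(\log2-H_2(\mu))$. The efficient decoder of [3] needs $1/\log2$ times as many tests. For this particular model, the results in [3], [7], [8] cover larger $d$ than Corollary 1.

*3) Noisy parity:* Let $Y$ be $N \bmod 2$, flipped with probability $\mu$, and take $q=1/2$ and $d\ge2$. Then $I(X_1;Y)=0$, so separate decoding of an i.i.d. design is useless. Theorem 2 again attains $d\log p/(\log2-H_2(\mu))$.

### D. Arbitrary Channels

Without symmetry, blindness is costly even when the pool sizes are given.

**Theorem 6.**

*(i) Suppose $n_0$ tests are achievable for a known channel $W$ by schemes of profile $\nu$. Then separate decoding has $P_e\to0$ on $W$ if it uses $\nu$ and $n\ge Kdn_0\log^4n$, or if it uses $\nu_*$ and $n\ge Kd^{3/2}n_0\log^4n$.*

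*(ii) Let $d\ge\log p$. There is a class $\mathcal W$ such that $O(d\log p)$ tests suffice for each known member, but every $n$ achievable for $\mathcal W$ is*
$$\Omega\big(d^{5/2}\log p/\log d\big).$$
*It has a subclass whose members, when known, all use one common design of $O(d\log p)$ tests, and for which every achievable $n$ is $\Omega(d^2\log p/\log d)$.*

### E. Two Stages

Now allow a second set of pools to depend on the outcomes of the first. For count channels, this removes the factor $\sqrt d$ relative to the non-adaptive known-channel optimum.

**Theorem 7.** *There is a blind two-stage scheme with $n$ tests and decoding time $O(np)$ that achieves exact recovery with $P_e=O(1/n)$ on every count channel satisfying*
$$nC(W)\ge Kd\log(pn)\log^6n.$$

## V. PROOFS OF MAIN RESULTS

### A. Preliminaries

The first lemma controls an information density computed from an incorrect channel. It is proved in Appendix A.

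**Lemma 1.** *Let $(S_t,U_t,Y_t)$ be independent triples, with $U_t$ finite-valued and $Y_t$ binary. Let $V_t(y|u,s)\ge e^{-\tau}$ be channels, and put $V_t(y|s)=\sum_uP_{U_t|S_t}(u|s)V_t(y|u,s)$. Define*
$$j_t=\log\frac{V_t(Y_t|U_t,S_t)}{V_t(Y_t|S_t)},\qquad \Xi=\sum_tI(U_t;Y_t|S_t),$$
$$\delta_t=\mathbb E D_{\rm KL}\big(P_{Y_t|U_t,S_t}\|V_t(\cdot|U_t,S_t)\big)-\mathbb E D_{\rm KL}\big(P_{Y_t|S_t}\|V_t(\cdot|S_t)\big).$$
*Then $\delta_t\ge0$. If $\eta\in(0,1/2)$ and $\sum_t\delta_t\le\eta\Xi$, then*
$$\mathbb P\Big[\sum_tj_t\le(1-2\eta)\Xi\Big]\le\exp\Big(-\frac{\eta^2\Xi}{18\tau}\Big).$$

The next is the Holley–Stroock perturbation argument [20].

**Lemma 2.** *If two input laws satisfy $\mu\le a\mu'$ pointwise, then for every $A\subseteq[d]$,*
$$I_\mu(X_A;Y|X_{A^c})\le a\,I_{\mu'}(X_A;Y|X_{A^c}).$$

*Proof:* The left side equals $\min_V\sum_x\mu(x)D_{\rm KL}(W(\cdot|x)\|V(\cdot|x_{A^c}))$, and every summand is nonnegative. ∎

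For a count channel, write $I=I_\nu(W)$ and
$$F(r)=I(X_1,\dots,X_r;Y|X_{r+1},\dots,X_d,Q),$$
with $F(r)=I$ for $r\ge d$. The increment $F(r+1)-F(r)$ is the information about one input given $d-r-1$ others. The inputs are independent and exchangeable given $Q$, so this increment is nonincreasing in $r$. Thus $F$ is nondecreasing and concave, with $F(0)=0$.

### B. Proof of Theorem 1

Condition on the design. For a pool of size $w=qp$, the law of $x_D$ is
$$\mu(x)=P_q(x)\,\frac{\mathbb P[{\rm Bin}(p-d,q)=w-|x|]}{\mathbb P[{\rm Bin}(p,q)=w]}.$$
The ratio is at most $1+o(1)$, uniformly in $w$ and $x$. To see this, assume $w\le p/2$ by symmetry, and pass to a subsequence on which $w$ is constant or tends to infinity. In the first case, the denominator and the largest point mass of ${\rm Bin}(p-d,q)$ both tend to $e^{-w}w^w/w!$. In the second, both are $(1+o(1))(2\pi w(1-q))^{-1/2}$, since $d=o(p)$.

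The outcomes are conditionally independent given $D$. Subadditivity of entropy and Lemma 2 therefore give
$$I(D;Y^n|\text{design})\le(1+o(1))\,nI_\nu(W),$$
$$I(D_i;Y^n|D_{-i},\text{design})\le(1+o(1))\,nJ_{\nu,i}(W).$$
Any output of the decoder is acceptable for at most
$$2^{2d}\sum_{\ell\le\alpha d}\binom p\ell\le\exp\big(\alpha d\log(p/d)+O(d)\big)$$
defective sets. Fano's inequality gives the first claim. Given $D_{-i}$, the item $D_i$ is uniform on $p-d+1$ values and is determined by $\mathcal D$. Fano's inequality gives the second claim. ∎

### C. Proof of Theorem 2

We use Theorem 4, which is proved independently below. Since $I\le\log2$, condition (6) ensures that $d\le n$ and that $n$ is large in terms of $\varepsilon$. Fix $D$.

*Buckets and teams.* The defectives occupy distinct buckets except with probability $d^2/n^3\le1/n$. Call the number of occupied buckets in a team its size. By Chernoff's bound, all sizes lie in $(1\pm\eta)d/G$ except with probability $2/n$; for $G=1$ this is automatic. Condition on these events, and let $k_*$ be the largest size. Then
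$$d/G\le k_*\le(1+\eta)d/G,\qquad k_*\le3\kappa,\qquad\text{every size is at least }k_*/2. \tag{9}$$
Theorem 4, applied to $n^3$ buckets with shares $I/d$, shows that Part 1 fails with probability at most $2/n_1$. We analyze each later step with the true values of everything decoded before it. A union bound over these steps bounds the probability of a first error.

*The channel estimate.* We have $\mathbb E[1/({\rm Bin}(a,w)+1)]\le1/((a+1)w)$. Together with $D_{\rm KL}\le\chi^2$, this gives
$$\mathbb E\big[D_{\rm KL}(W(\cdot|k)\|\hat W(\cdot|k))\,\big|\,a_k\big]\le\frac{a_k+2}{a_k+1}-1=\frac1{a_k+1}.$$
Define $W_r$ from $W$ as $\hat W_r$ was defined from $\hat W$. For fixed $\hat W$, put
$$\Delta(r)=\mathbb E\,D_{\rm KL}\big(W_r(\cdot|Z,Q)\|\hat W_r(\cdot|Z,Q)\big),\qquad Z\sim{\rm Bin}(d-r,Q).$$
Applying the binomial inequality to $a_k$ shows that the mean of $\Delta(0)$ over Part 2 is at most $(d+1)/n_1$. By Markov's inequality, (6) and (9), except with probability $1/\log n$,
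$$\Delta(0)\le\frac{(d+1)\log n}{n_1}\le\frac{\eta I}{2k_*}. \tag{10}$$
Fix such a $\hat W$. By data processing, $\Delta(r)$ is nonincreasing.

*One block.* Fix a block $j$ and a nonempty set $E$ of occupied buckets in its team. Write $k=|E|$. There are at most $2^{bk}$ candidates that are wrong exactly on $E$.

For a test $t$ in slot $j+g$, let $U_t$ be the true contribution of $E$ to its count. Let $Z_t$ be the contribution of the earlier blocks and the rest of block $j$. Apply Lemma 1 with $S_t=(Z_t,Q_t)$ and
$$j_t=\log\frac{\hat W_{r_g}(Y_t|Z_t+U_t,Q_t)}{\hat W_{r_g+k}(Y_t|Z_t,Q_t)}. \tag{11}$$
The denominator is common to the truth and all these candidates. Comparing their scores (5) is therefore the same as comparing the corresponding sums of (11).

By the chain rule, $I(U_t;Y_t|S_t)=F(r_g+k)-F(r_g)$. Since $r_g\le gk_*$ and $k\le k_*$, concavity gives
$$\Xi\ge m\sum_{g=0}^{G-1}\frac{k}{k_*}\big[F((g+1)k_*)-F(gk_*)\big]=\frac{kmI}{k_*}. \tag{12}$$
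Likewise, $\delta_t=\Delta(r_g)-\Delta(r_g+k)$. By (9), $r_{g+2}-r_g\ge k_*\ge k$, so the intervals $[r_g,r_g+k)$ cover each point at most twice. Using (10) and (12),
$$\sum_t\delta_t\le2m\Delta(0)\le\eta\Xi. \tag{13}$$
Thus the estimation error is paid for only twice, although the block spans $G$ slots.

Since $(L+1)b\log2\le\log p+2b$, condition (6) implies $nI/d\ge(1+\varepsilon)(L+1)b\log2$. By (9) and the definition of $m$,
$$(1-2\eta)\frac{mI}{k_*}\ge\frac{(1-2\eta)^2(1+20\eta)}{1+\eta}\,b\log2-1\ge(1+\eta)b\log2.$$
Put $\gamma=(1+\eta)kb\log2$. Lemma 1 and the choice of $b$ give
$$\mathbb P\Big[\sum_tj_t\le\gamma\Big]\le\exp\Big(-\frac{\eta^2kb\log2}{18\tau}\Big)\le n^{-4k}.$$

A candidate that is wrong exactly on $E$ replaces $U_t$ by a sum $\bar U_t$ of table bits that no defective uses. Given all $(Q_t,Z_t,Y_t)$, the $\bar U_t$ are independent ${\rm Bin}(k,Q_t)$ variables. The exponential of the candidate's sum in (11) therefore has mean one. By Markov's inequality, some such candidate reaches $\gamma$ with probability at most $2^{bk}e^{-\gamma}\le n^{-4k}$.

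There are at most $n^k$ sets $E$ of size $k$, and at most $n$ blocks. So Part 3 fails with probability $O(n^{-2})$, and the total error is at most $2/\log n$.

Each block has at most $2^{3\kappa b}$ candidates. All other work is polynomial in $n$, which gives the running time. ∎

### D. Proof of Theorem 3

*Proof of (7).* We have $q_1\le1/(4d)$. For $q\le q_1$, it follows that $P_q\le(1-q_1)^{-d}P_{q_1}\le\frac43P_{q_1}$, and Lemma 2 gives (7). The case $q\ge q_{M-1}$ is symmetric.

Otherwise, let $q_-\le q\le q_+$ be adjacent grid points, with product laws $P_\pm$. Their squared Bhattacharyya coefficient is $\cos^{2d}(\pi/2M)\ge3/4$. Their total variation distance is thus at most $1/2$, so
$$\sum_x\min\{P_-(x),P_+(x)\}\ge\tfrac12. \tag{14}$$
For some $\lambda\in[0,1]$, the law $P_q$ is proportional to $P_-^\lambda P_+^{1-\lambda}$. By (14), the normalizer is at least $1/2$. Hence
$$P_q\le2(P_-+P_+). \tag{15}$$

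For $g\ge0$, let ${\rm Ent}_q(g)=\mathbb E_q\varphi(g,\mathbb E_qg)$. Then
$$I_q(W)=\sum_y{\rm Ent}_q(W(y|\cdot)),\qquad \mathbb E_q\varphi(g,c)={\rm Ent}_q(g)+\varphi(\mathbb E_qg,c).$$
Fix $g\not\equiv0$. Let $u\le v$ be its two means under $P_\pm$, and put $\mathcal E={\rm Ent}_{q_-}(g)+{\rm Ent}_{q_+}(g)$. By (14) and (2),
$$\tfrac12(\sqrt u-\sqrt v)^2\le2\sum_x\min\{P_-,P_+\}\big[(\sqrt g-\sqrt u)^2+(\sqrt g-\sqrt v)^2\big]\le2\mathcal E.$$
Therefore $\varphi(u,v)\le(u-v)^2/v\le4(\sqrt u-\sqrt v)^2\le16\mathcal E$. By (15),
$${\rm Ent}_q(g)\le\mathbb E_q\varphi(g,v)\le2[\mathcal E+\varphi(u,v)]\le34\mathcal E.$$
Summing over $y$ gives
$$I_q\le34(I_{q_-}+I_{q_+})\le34(M-1)I_{\nu_*}\le107\sqrt d\,I_{\nu_*}. \tag{16}$$

For the second inequality, note that $q_+/q_-\le4$ and $(1-q_-)/(1-q_+)\le4$. By Lemma 2, for each fixed $x_{-i}$, the information about $X_i$ at density $q$ is at most four times its value at either $q_-$ or $q_+$. Averaging with the marginal of (15) gives $J_{q,i}\le8(J_{q_-,i}+J_{q_+,i})$. This completes (7), which implies the lower bound in (8).

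*Upper bound in (8).* Choose $\mu\le1/2$ with $\log2-H_2(\mu)=c$. For $s\in[d]$, let $W^{(s)}$ output $\mathbb 1\{N\ge s\}$, flipped with probability $\mu$. Put $a_s=P_q(N\ge s)$. Some $q$ gives $a_s=1/2$, so $C(W^{(s)})=c$.

Mrs. Gerber's lemma [21] states that the output entropy of a binary symmetric channel is a convex function of its input entropy. Bounding this function by its chord, and then using Hoeffding's inequality,
$$I_q(W^{(s)})\le\frac{c\,H_2(a_s)}{\log2}\le2c\sqrt{a_s(1-a_s)}\le2c\,e^{-(s-dq)^2/d}.$$
The sum over $s$ is at most $2c(1+\sqrt{\pi d})\le6c\sqrt d$. Hence, for every $\nu$, some $s$ has $I_\nu(W^{(s)})\le6c/\sqrt d$. ∎

### E. Proof of Theorem 4

The dyadic schedule is an instance of Levin's work-investment strategy [22]. It detects information whether it is spread weakly over many batches or concentrated in a few.

**Lemma 3.** *Suppose the batches of the dyadic schedule have i.i.d. random states. Given its state, a batch consists of i.i.d. binary pairs $(X_t,Y_t)$ with $X_t\sim$ Bernoulli($Q$) and mutual information $\xi$, independently of other batches. Here $Q$ and $\xi$ are functions of the state. Say that a batch fires if $T_Q>\gamma$, where $\gamma\ge\tau$.*

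*(a) Given a state with $\xi=0$, the batch fires with probability at most $(n+1)^2e^{-\gamma}$.*

*(b) The expected number of firing batches with $\xi>0$ is at least $n\,\mathbb E\xi/(K\gamma\log n)-1$.*

*Proof:* For (a), condition on $y$. Then $\mathbb Ee^{T_Q}\le\sum_x\prod_t\hat P(x_t|y_t)$. Each of the at most $(n+1)^2$ conditional types contributes at most one, and Markov's inequality applies.

For (b), put $\Gamma=300\gamma$. The empirical conditional law maximizes the likelihood, so $T_Q\ge\sum_tj_t$, with $j_t$ as in Lemma 1 for $V=P_{Y|X}^+$. By (1), $\sum_t\delta_t\le2$. Lemma 1 with $\eta=1/4$ shows that a batch of size $2^k$ fires with probability at least $1/2$ whenever $2^k\xi\ge\Gamma$.

There are at least $n/(2h2^k)$ batches of each available size $2^k$. If $\xi\ge2\Gamma h/n$, the smallest $k$ with $2^k\xi\ge\Gamma$ is available and satisfies $2^{-k}\ge\xi/(2\Gamma)$. The expected count is therefore at least
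$$\frac12\cdot\frac n{2h}\cdot\frac{\mathbb E\xi-2\Gamma h/n}{2\Gamma},$$
which proves (b). ∎

Fix $D$ and take $\gamma=\log p+4\log(n+1)$. The state of a batch consists of $Q$, the live set and the frozen bits. Given the state, the bits of a live non-defective item are independent of the outcomes. By (a), the probability of any false positive is at most $pn(n+1)^2e^{-\gamma}\le1/n$.

For $D_i$, let $\xi$ be the information between its bit and the outcome in the given state. If it is frozen, use an independent dummy bit, so that $\xi=0$. Summing over the set $B$ of frozen defectives,
$$\mathbb E\xi=\frac1{\log2d}\sum_{B\subseteq[d]\setminus\{i\}}I(X_i;Y|X_B,Q)\int_{1/(2d)}^1\rho^{d-1-|B|}(1-\rho)^{|B|}\,d\rho.$$
Over $[0,1]$, the integral equals the weight in (3). Its normalized integrand is the density of an order statistic of $d$ uniform variables. That statistic exceeds $1/(2d)$ with probability at least $(1-1/(2d))^d\ge1/2$. Thus
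$$\mathbb E\xi\ge\frac{\sigma_{\nu,i}}{2\log2d}.$$
The hypothesis forces $d\le n$, since $\min_i\sigma_{\nu,i}\le1/d$. By (b), the expected number of batches that report $D_i$ is at least $2\log n$. The batches are independent, so $D_i$ is missed with probability at most $n^{-2}$. A union bound over $i$ completes the proof. ∎

### F. Proof of Theorem 5

Fix $A\subset\mathcal D$ with $\ell=d-|A|>\alpha d$. Let $R_t$ be the true law of $Y_t$ given $(N_t(A),Q_t)$, and put $\Lambda_0=\sum_t\log R_t(Y_t)$.

Suppose $S\cap\mathcal D=A$. Given the $Q_t$ and the inclusion bits of $S$, the outcomes have law $\prod_tR_t$. Counting conditional types gives
$$\mathbb Ee^{\Lambda(S)-\Lambda_0}\le(n+1)^{d+1}\le n^{4d}.$$
There are at most $p^\ell$ such sets. Except with probability $n^{-2d}$, all of them satisfy
$$\Lambda(S)-\Lambda_0<\ell\log p+6d\log n. \tag{17}$$

Now apply Lemma 1 with $S_t=(N_t(A),Q_t)$, $U_t=N_t(\mathcal D\setminus A)$, the channel $W^+$, and $\eta=\varepsilon/4$. By (1), $\sum_t\delta_t\le2$ and $\Lambda(\mathcal D)-\Lambda_0\ge\sum_tj_t-2$. By concavity,
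$$\Xi=nF(\ell)\ge\frac\ell d\,nI\ge(1+\varepsilon)\ell\log p+\alpha K_{\varepsilon,\alpha}(d+\log n)\log n.$$
For large $K_{\varepsilon,\alpha}$, the quantity $\Lambda(\mathcal D)-\Lambda_0$ exceeds the right side of (17), except with probability $e^{-d}/n$. A union bound over the at most $2^d$ sets $A$ gives $P_e\le2/n$. ∎

### G. Proof of Theorem 6

*Part (i).* Theorem 1 gives $J_{\nu,i}\ge(1-o(1))\log p/n_0$ for all $i$. We have $\sigma_{\nu,i}\ge J_{\nu,i}/d$, and (7) gives $\sigma_{\nu_*,i}\ge J_{\nu,i}/(107d^{3/2})$. Apply Theorem 4, using $\log(pn)\le2\log p\log n$.

*Part (ii): the channels.* Write an input as $(u,v)\in\{0,1\}^{d-1}\times\{0,1\}$. Choose at least $\sqrt d/15$ points $s\in[0.4d,0.6d]$, spaced $3\sqrt d$ apart. The windows $\mathcal J_s=[s-\sqrt d,s+\sqrt d]$ are disjoint and, for large $d$, lie above $d/3$. For $f:\{0,1\}^{d-1}\to\{\pm1\}$, define
$$W_{s,f}(1|u,v)=\begin{cases}(1+f(u))/2,&|u|\le d/3,\\ \frac12+(-1)^vf(u)/(4\sqrt d),&|u|\in\mathcal J_s,\\ \frac12,&\text{otherwise.}\end{cases}$$
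Let $f$ be uniformly random. Write $A=(D_1,\dots,D_{d-1})$, and let $u_t(A)$ be its pattern in test $t$.

*The known-channel scheme.* Put $n_0=\lceil Kd\log p\rceil=O(d^2)$. Use $n_0$ i.i.d. Bernoulli pools of density $1/4$, and $n_0$ of density $q=s/d$. This design does not depend on $f$.

With probability $1-o(1)$, the patterns $u_t(A)$ in the first set of tests are distinct and have weight at most $d/3$. The outcomes then reveal every $f(u_t(A))$. The decoder looks for an ordered tuple that reproduces these values.

For $A'\ne A$, each test has $u_t(A')\ne u_t(A)$ with probability at least $3/8$. Hence at least $n_0/4$ tests do, except with probability $e^{-n_0/32}$. The constraints $f(u_t(A'))=f(u_t(A))$ from these tests form a graph with at least $n_0/4$ vertices and no isolated vertex. A spanning forest has at least $n_0/8$ edges, so all the constraints hold with probability at most $2^{-n_0/8}$. A union bound over at most $p^d$ tuples shows that $A$ is identified with probability $1-o(1)$.

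In the second set of tests, give each item $j\notin A$ the score
$$\sum_t\mathbb 1\{|u_t(A)|\in\mathcal J_s\}\,f(u_t(A))\,(2Y_t-1)(q-x_{t,j}).$$
Given $f$ and $D$, its terms are independent and bounded by one. They have mean zero for a non-defective item. For $D_d$, Chebyshev's inequality shows that their mean is
$$\mathbb P[|u_t(A)|\in\mathcal J_s]\,\frac{q(1-q)}{\sqrt d}\ge\frac1{10\sqrt d}.$$
By Hoeffding's inequality, $D_d$ has the largest score with probability $1-o(1)$.

The error averaged over $f$ is thus $o(1)$, uniformly in $s$. By Markov's inequality, it is uniformly $o(1)$ for a $1-o(1)$ fraction of the functions $f$. Let $\mathcal W_s$ consist of the corresponding channels, and let $\mathcal W=\bigcup_s\mathcal W_s$.

*The lower bound.* A scheme that succeeds on $\mathcal W_s$ also has vanishing error when $f$ is uniformly random. By Fano's inequality,
$$(1-o(1))\log p\le I(D_d;Y^n|A,\text{design}). \tag{18}$$
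Group the tests by their pattern $u$. Given $D$ and the design, different groups have independent outcomes, because the signs $f(u)$ are independent. Only groups with $|u|\in\mathcal J_s$ have a law that depends on $D_d$.

Let $a_v(u)$ count the tests with input $(u,v)$. For a group with $|u|\in\mathcal J_s$, take as reference its outcome law when all its tests have $v=0$. By the symmetry of $f(u)$, this is also the law when all have $v=1$. Given $f(u)$, changing one bit $v$ costs at most $2/d$ in relative entropy. By convexity, the divergence of the group from its reference is at most $(2/d)\min\{a_0(u),a_1(u)\}$. The reference does not depend on $D_d$, so (18) gives
$$(1-o(1))\log p\le\frac2d\,\mathbb E\sum_{u:|u|\in\mathcal J_s}\min\{a_0(u),a_1(u)\}. \tag{19}$$

For fixed $D$ and design, let $\tilde X$ be the input of a uniformly chosen test. Since $H_2(a)\ge\min\{a,1-a\}$,
$$\sum_u\min\{a_0(u),a_1(u)\}\le nH(\tilde X_d|\tilde X_{-d}).$$
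Also $\sum_iH(\tilde X_i|\tilde X_{-i})\le H(\tilde X)\le\log n$. The order of $D$ is uniform, so
$$\mathbb E\sum_u\min\{a_0(u),a_1(u)\}\le\frac{n\log n}d. \tag{20}$$
For the subclass $\mathcal W_s$, (19) and (20) give $n\log n=\Omega(d^2\log p)$. For $\mathcal W$, summing (19) over the disjoint windows gives $n\log n=\Omega(d^{5/2}\log p)$. Both claims follow because $\log p\le d$. ∎

### H. Proof of Theorem 7

In the first stage, give $n'=\lfloor n/(8\sqrt d)\rfloor$ tests to each grid point $q$ of $\nu_*$, arranged in the dyadic schedule. This uses at most $n/2$ tests. Each batch draws two independent Bernoulli($q$) pools, and each of its tests uses one of the two, chosen by a fair coin. The batch fires if $T_{1/2}(\text{coins},y)>4\log(n+1)$. Let $Z_q$ count the firing batches, and let $\hat q$ maximize $Z_q$. The second stage runs separate decoding at density $\hat q$ with the remaining tests.

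Let $P,P'$ be the outcome laws of the two pools, and let $\bar P$ be their average. The information between coin and outcome is
$$\xi=\tfrac12\big[D_{\rm KL}(P\|\bar P)+D_{\rm KL}(P'\|\bar P)\big].$$
Put $v_q=\mathbb E\xi$. We claim that
$$v_q\le I_q\le10\tau(4v_q+2/n). \tag{21}$$
Replacing $\bar P$ by $\mathbb EP$ can only increase $\xi$, which gives the first inequality.

For the second, $I_q\le\mathbb ED_{\rm KL}(P\|P'^+)$, since $\mathbb EP$ minimizes $R\mapsto\mathbb ED_{\rm KL}(P\|R)$. If $u\le e^\tau c$, then $\varphi(u,c)\le5\tau(\sqrt u-\sqrt c)^2$. This follows from (2) when $u\le4c$, and from $\varphi(u,c)\le\tau u$ otherwise. By (1) and (2),
$$\|\sqrt P-\sqrt{P'}\|_2^2\le4\xi,\qquad \|\sqrt{P'}-\sqrt{P'^+}\|_2^2\le2/n.$$
The triangle inequality now gives (21).

By (16) and its boundary case, some grid point has $I_q\ge C(W)/68$. Then (21), Lemma 3(b) and the hypothesis give
$$\max_q\mathbb EZ_q=\Omega\big(n'C(W)/\log^3n\big),$$
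which exceeds a large multiple of $\log n$. Each $Z_q$ is a sum of independent indicators. By Chernoff's bound, with probability $1-O(1/n)$, the selected point has an expected count of at least a quarter of this maximum.

Conversely, compare a batch of size $2^k$ with one in which coins and outcomes are independent and have the same marginals. Their divergence is $2^k\xi$. By data processing, (2) and Lemma 3(a), the batch fires with probability at most $2\cdot2^k\xi+2(n+1)^{-2}$. Thus $\mathbb EZ_q\le2n'v_q+1$.

It follows that $I_{\hat q}\ge v_{\hat q}=\Omega(C(W)/\log^3n)$. Theorem 4 applies to the second stage and completes the proof. ∎

## VI. CONCLUSION

For count channels, ignorance of the channel costs a factor $\Theta(\sqrt d)$, and the loss comes from choosing the pool sizes in advance. Without symmetry, a further factor $d$ is lost, up to logarithms, even when the pool sizes are given.

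Some gaps remain. For $d=\Theta(p^\theta)$, we have not obtained the leading constant, and our bounds for exact recovery differ by $O(\log^3p)$. The constants in (8) are not optimized. We also do not know whether a blind adaptive scheme can match the best adaptive scheme for a known channel.

## APPENDIX A: PROOF OF LEMMA 1

Drop the index $t$. Let $\iota=\log[P(Y|U,S)/P(Y|S)]$ be the true information density, and put $Z=\iota-j$. Then $\mathbb EZ=\delta$ and
$$Z=\log\frac{P(U|Y,S)}{\tilde P(U|Y,S)},\qquad \tilde P(u|y,s)=\frac{P(u|s)V(y|u,s)}{V(y|s)}.$$
Since $\tilde P$ is a conditional law, $\mathbb Ee^{-Z}\le1$, and hence $\delta\ge0$. Similarly, $\mathbb Ee^{-\iota}\le1$.

Let $\psi(x)=e^{-x}+x-1$. Then $\mathbb E\psi(\iota)\le I(U;Y|S)$ and $\mathbb E\psi(Z)\le\delta$. For $x\le0$ we have $\psi(x)\ge x^2/2$. For $x\ge0$, the function $\psi$ is increasing and at least $x^2/(2+x)$. Since $\tau\ge2$, it follows that
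$$\min\{|x|,\tau\}^2\le2\tau\psi(x)\qquad\text{for all real }x.$$
Now $|j|\le\tau$, so $|j|\le\min\{|\iota|,\tau\}+\min\{|Z|,\tau\}$. Consequently,
$$\mathbb Ej^2\le4\tau\,[I(U;Y|S)+\delta].$$
The sum $\sum_tj_t$ thus has mean at least $(1-\eta)\Xi$ and variance at most $8\tau\Xi$, and its centered terms are bounded by $2\tau$. Bernstein's inequality bounds the probability in question by
$$\exp\Big(-\frac{\eta^2\Xi^2}{16\tau\Xi+\frac43\tau\eta\Xi}\Big)\le\exp\Big(-\frac{\eta^2\Xi}{18\tau}\Big).\qquad∎$$
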